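# THE ASYMPTOTICALLY EXACT COMPLEXITY OF FINITE TERMINATION UNDER WEAK SHARPNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth convex minimization problem with a weakly sharp solution set can be solved exactly by finitely many first-order evaluations and projections. We determine the worst-case number needed in an infinite-dimensional Hilbert space, up to a factor $1+o(1)$. Suppose that the Lipschitz constant $L$ of the gradient and the sharpness modulus $\alpha$ are known. Given a bound $D$ on the initial distance to the solution set, the number is $(c_D+o(1))\sqrt{LD/\alpha}$ as $LD/\alpha\to\infty$. Given a bound $\Delta$ on the objective gap at a feasible initial point, it is $(c_\Delta+o(1))\sqrt{L\Delta}/\alpha$ as $L\Delta/\alpha^2\to\infty$. The constants $c_D\approx1.88$ and $c_\Delta\approx1.11$ come from one ordinary differential equation. The upper bounds are attained by deterministic methods, with only oracle calls counted. The lower bounds also hold for randomized methods with any finite number of projections. For weakly sharp, inverse strongly monotone variational inequalities, we show that the gradient projection method itself is asymptotically optimal among deterministic methods, with the same leading constant as the lower bound.

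**Keywords.** Finite termination; Weak sharp minima; Gradient projection method; Oracle complexity; Hilbert space.

**2020 Mathematics Subject Classification.** 90C25, 90C60, 68Q25, 47J25.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. We study the problem
$$\min_{x\in C} f(x). \tag{1.1}$$
Its optimal value is $f^*$, and its solution set $S$ is assumed nonempty. The set $S$ is *weakly sharp with modulus* $\alpha>0$ [5] if
$$f(x)-f^*\ge\alpha\operatorname{dist}(x,S)\qquad(x\in C). \tag{1.2}$$
Under this condition, many algorithms reach $S$ after finitely many steps [5, 9, 15, 17, 20]. The basic example is the gradient projection method
$$x_k=P_C\big(x_{k-1}-\gamma_k\nabla f(x_{k-1})\big). \tag{1.3}$$

Several authors have estimated the number of steps. Al-Homidan, Ansari and Nguyen [2] treated the analogue of (1.3) for monotone, strongly pseudomonotone variational inequalities. Trinh, Vinh and Vuong [23] treated extragradient methods. Our starting point is the paper of Matsushita [16], which gives two estimates for (1.3) without strong pseudomonotonicity. For step sizes of order $1/L$, they have the orders $L\Delta/\alpha^2$ and $(LD/\alpha)^2$, where $\Delta$ bounds $f(x_0)-f^*$ and $D$ bounds $\operatorname{dist}(x_0,S)$. The familiar restart argument for accelerated methods [1, 18, 21] gives the smaller order $\sqrt{LD/\alpha}$; see Lemma 2.3.

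These estimates concern particular algorithms. They do not say how many steps an exact solution requires. Exact complexity results are known for approximate solutions of smooth convex problems [6, 13], composite problems [12] and strongly convex problems [7, 8, 22]. For making the gradient small, optimal methods within the fixed-step class are identified in [11]. These results do not address exact termination under (1.2), and we know of no published lower bound for that task which applies to all methods.

In this paper, we determine the complexity of exact termination, including its leading constant. Let $q:(0,\infty)\to(0,\infty)$ be the smooth decreasing solution of
$$(1+v)^2\big((1+v)^2-4vq\big)\,q'=4vq^2(q-1-v),\qquad q(1/3)=4/3. \tag{1.4}$$
Let $v_1$ be the root of $2q(v)=1+v$, and put
$$c_\Delta=q(v_1)^{-1/2},\qquad c_D=\lim_{v\to\infty}q(v)^{-1/2}. \tag{1.5}$$
Lemma 2.4 shows that these are well defined. Numerical integration gives $c_\Delta\approx1.11$ and $c_D\approx1.88$; the proofs do not use these decimals.

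Our main result, Theorem 3.1, concerns methods that know $L$, $\alpha$ and either $\Delta$ (with $x_0\in C$) or $D$. In infinite dimension, the least worst-case number of iterations needed to find a point of $S$ is
$$(c_\Delta+o(1))\sqrt{L\Delta/\alpha^2}\qquad\text{or}\qquad(c_D+o(1))\sqrt{LD/\alpha},$$
respectively, as the quantity under the root tends to infinity. An iteration is one evaluation of $(f,\nabla f)$ and one projection, and other computations are not counted. Neither randomization nor additional projections can lower the constants.

We also consider weakly sharp variational inequalities whose mapping is inverse strongly monotone with constant $1/L$. The absence of iteration estimates for this class was pointed out in [16, Remark 3.1]. We show that its deterministic complexity in infinite dimension is $(1/2+o(1))LD/\alpha$, and that the gradient projection method attains it.

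Section 2 fixes the model and constructs the function that governs both bounds. Section 3 proves the main theorem. Section 4 treats variational inequalities, and Section 5 concludes.

## 2. PRELIMINARIES

We write $t_+=\max\{t,0\}$. The metric projection onto a nonempty closed convex set $K$ is $P_K$. It satisfies $\langle y-P_Ky,w-P_Ky\rangle\le0$ for $w\in K$. A mapping $F:H\to H$ is *inverse strongly monotone with constant* $1/L$ if
$$\|F(x)-F(y)\|^2\le L\langle F(x)-F(y),x-y\rangle\qquad(x,y\in H).$$
Equivalently, $I-\gamma F$ is nonexpansive for all $\gamma\in(0,2/L]$. The gradient $\nabla f$ has this property, and
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\qquad(x,y\in H); \tag{2.1}$$
see [3, Chapter 18].

We use the oracle model [19]. A *method* is given $x_0$, $L$, $\alpha$ and the bound $\Delta$ or $D$. It may request an *evaluation* $(f(y),\nabla f(y))$ or a *projection* $P_C(y)$ at any point $y\in H$ chosen from the earlier answers. Whatever the answers, it stops after finitely many requests and outputs a point. It *uses at most $N$ iterations* if it makes at most $N$ evaluations and at most $N$ projections. A randomized method also depends measurably on a random seed.

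The first three lemmas are versions of standard facts; compare [5, 9, 20, 21].

**Lemma 2.1.** *Assume (1.2). Then $\nabla f$ has a constant value $g^*$ on $S$, and*
$$\langle g^*,x-x^*\rangle\ge\alpha\operatorname{dist}(x,S)\qquad(x\in C,\ x^*\in S). \tag{2.2}$$
*If $\lambda$ is a finitely supported probability measure on $C$ with barycenter $x$, then*
$$f(x)-f^*\ge\alpha\int\operatorname{dist}(w,S)\,d\lambda(w). \tag{2.3}$$

*Proof.* For $x^*,y^*\in S$, optimality gives $\langle\nabla f(x^*),y^*-x^*\rangle\ge0$. By (2.1), this product vanishes and the two gradients agree.

For $x\in C$ and $t\in(0,1]$, the point $P_Sx+t(x-P_Sx)$ has distance $t\operatorname{dist}(x,S)$ from $S$. Apply (1.2) there, divide by $t$ and let $t\downarrow0$ to obtain (2.2). Integrating (2.2) and using $f(x)-f^*\ge\langle g^*,x-x^*\rangle$ gives (2.3). □

Conversely, (2.2) implies (1.2). These conditions are equivalent, with the same modulus, to the definition by tangent and normal cones used in [16]; see [5].

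**Lemma 2.2.** *Let $F$ be inverse strongly monotone with constant $1/L$. Suppose that $F=g^*$ on a nonempty closed convex set $S\subset C$ and that (2.2) holds. Then, for $y\in H$ and $0<\gamma\le2/L$,*
$$\operatorname{dist}\big(P_C(y-\gamma F(y)),S\big)\le\big(\operatorname{dist}(y,S)-\gamma\alpha\big)_+ .$$

*Proof.* Put $w=y-\gamma F(y)$, $x=P_Cw$ and $d=\operatorname{dist}(x,S)$. Nonexpansiveness gives $\|w+\gamma g^*-P_Sy\|\le\operatorname{dist}(y,S)$. Both $\langle w-x,x-P_Sx\rangle$ and $\langle P_Sx-P_Sy,x-P_Sx\rangle$ are nonnegative. Hence
$$d\cdot\operatorname{dist}(y,S)\ge\langle w+\gamma g^*-P_Sy,\,x-P_Sx\rangle\ge d^2+\gamma\alpha d.\qquad\square$$

We also use the estimate of Beck and Teboulle [4, Theorem 4.4], whose proof is valid in any Hilbert space. Starting from $y\in H$, $k\ge1$ iterations of FISTA produce $x\in C$ with
$$f(x)-f^*\le\frac{2L\operatorname{dist}(y,S)^2}{(k+1)^2}. \tag{2.4}$$

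**Lemma 2.3.** *Assume (1.2). Given $y\in H$ and $\rho\ge\operatorname{dist}(y,S)$, one can find a point of $S$ in at most $1+7\sqrt{L\rho/\alpha}$ iterations.*

*Proof.* If $\rho>\alpha/L$, then by (2.4) and (1.2), $\lceil2\sqrt{L\rho/\alpha}\rceil-1$ iterations give a point within $\rho/2$ of $S$. Repeat this until $\rho\le\alpha/L$, and then apply Lemma 2.2 with $\gamma=1/L$. The count follows from $2\sum_{j\ge0}2^{-j/2}<7$. □

We next construct the function that measures the remaining number of iterations. The following picture motivates it. Take $\alpha=1$. Let $r$ be the part of the distance to $S$ that a method has not yet seen, and let $e$ be the part of the objective gap not accounted for by (2.3). A new gradient component of size $b$ lowers $e$ by about $b^2/L$ and lowers $r^2$ by about $(e+r)^2/b^2$. The product of these decrements does not depend on $b$. If $\sqrt L\,V(e,r)$ is the number of steps left under the worst choice of $b$, we are led to equation (2.5) below.

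**Lemma 2.4.** *Problem (1.4) has a unique smooth decreasing solution on $(0,\infty)$. It is positive, and the constants (1.5) are well defined and finite. Moreover, there is a continuous function $V:[0,\infty)^2\to[0,\infty)$, vanishing on the two axes, with the following properties.*

(i) *On $(0,\infty)^2$, $V$ is smooth and strictly concave, its partial derivatives $V_e,V_r$ are positive, and*
$$2(e+r)^2\,V_e\,V_r=r. \tag{2.5}$$

(ii) *$V(e,r)\le c_D\sqrt r$, and $V(e,1)\to c_D$ as $e\to\infty$.*

(iii) *The maximum of $V$ subject to $e+r\le1$ is $c_\Delta$.*

*Proof.* Put $W=(1+v)^2-4vq$ and $p=(1+v)^2/2-vq$. Wherever $p,q>0$, equation (1.4) is equivalent to
$$v(1/p)'+(1/q)'=0. \tag{2.6}$$
This follows from $p'=1+v-q-vq'$ and $p^2-v^2q^2=(1+v)^2W/4$.

Consider the planar system
$$\dot v=(1+v)^2W,\qquad \dot q=4vq^2(q-1-v).$$
Its only equilibrium with $v>0$ is $(1/3,4/3)$. The Jacobian there is $\frac{64}{27}\begin{pmatrix}-2&-1\\-1&1\end{pmatrix}$, so the equilibrium is a saddle. Its stable curve has positive slope, and its unstable curve has slope $-(3+\sqrt{13})/2$. The graph of a smooth solution of (1.4) is invariant, so a decreasing solution must follow the unstable curve. The curve $W=0$ has slope $-2$ at the saddle.

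The right branch of the unstable curve therefore starts in the region $v>1/3$, $0<q<4/3$, $W>0$. There $\dot v>0$ and $\dot q<0$. It cannot reach $W=0$, since at a first contact we would have $\dot W=-4v\dot q>0$. It cannot reach the invariant line $q=0$, and there is no other equilibrium to which it could converge. It is thus a graph over $(1/3,\infty)$, on which $p>(1+v)^2/4$.

The left branch starts in the region $0<v<1/3$, $q>4/3$, $W<0$, $p>0$. There $\dot v<0$ and $\dot q>0$, and the same first-contact argument excludes $W=0$. Since $1/q<4v$ in this region, integrating (2.6) by parts gives
$$\frac1{p(v)}=\frac94+\int_v^{1/3}\frac{(1/q)'(s)}{s}\,ds\le\frac92+4\log\frac1{3v}. \tag{2.7}$$
So $p$ stays positive, and hence $q$ stays bounded, as long as $v$ is bounded away from zero. This branch is therefore a graph over $(0,1/3)$.

We have obtained $p,q>0$ and $q'<0$ on $(0,\infty)$. By (2.6), $p'>0$. Set $y(v)=v/p(v)+1/q(v)$. Then $y'=1/p$, so $y$ is increasing and strictly concave. By (2.7) and $1/q<4v$, we have $y(0+)=0$. For $v>1/3$ we have $1/p<4/(1+v)^2$. Thus $y(\infty)$ is finite and equals $\lim 1/q=c_D^2$.

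Define $Y(e,r)=r\,y(e/r)$ and $V=\sqrt Y$, extended by zero to the axes. Continuity and (ii) follow. The function $Y$ is strictly concave on every segment that does not lie on a ray from the origin, and it is linear and nonconstant on each ray. Hence $V$ is strictly concave. With $v=e/r$, we have $Y_e=1/p$, $Y_r=1/q$ and $Y=e/p+r/q$. Therefore
$$V_eV_r=\frac1{4r(p+vq)}=\frac r{2(e+r)^2}.$$
Finally, $2q(v)=1+v$ has exactly one root $v_1$, and $p(v_1)=q(v_1)$. So the concave function $Y$ has its maximum on $e+r=1$ at $e/r=v_1$, with value $1/q(v_1)$. □

We put $V(e,r)=0$ for $-\infty\le e<0$. The extended function is nondecreasing in each variable.

## 3. THE COMPLEXITY OF FINITE TERMINATION

We begin with a block of gradient projection steps. It is a constant-step relative of the optimized methods of Kim and Fessler [13] and of Jang, Das Gupta and Ryu [12]. Its output is an explicit average of points of $C$, which lets us use (2.3).

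**Lemma 3.1.** *Let $x\in C$, with $f(x)$ known, and let $z\in H$ and $A,a>0$. Put $\theta=a/(A+a)$. In at most $a\sqrt{L/(2A)}+3$ iterations, one can construct a finitely supported probability measure $\nu$ on $C$ and a continuous affine function $\ell$ with $\ell\le f$ on $C$, such that $x^+=(1-\theta)x+\theta\int w\,d\nu(w)$ satisfies*
$$f(x^+)=(1-\theta)f(x)+\theta\Big(\ell(z)-\frac a2\|\nabla\ell\|^2\Big). \tag{3.1}$$

*Proof.* Let $n\ge1$ be the least integer for which
$$\gamma:=\frac a{n-1+1/\sqrt2}\le\sqrt{2A/L}.$$
Then $n+1\le a\sqrt{L/(2A)}+3$. Put $a_1=\gamma/\sqrt2$, $a_k=\gamma$ for $2\le k\le n$, and $a_{n+1}=0$. Let $A_k=A+a_1+\dots+a_k$, so that $A_{n+1}=A+a$. Starting from $y_0=x$, $z_0=z$ and $G_0=0$, define
$$A_ky_k=A_{k-1}y_{k-1}+a_kz_{k-1}-\tfrac{\gamma^2}2G_{k-1},\qquad g_k=\nabla f(y_k)\qquad(1\le k\le n+1),$$
$$z_k=P_C(z_{k-1}-a_kg_k),\qquad G_k=(z_{k-1}-z_k)/a_k\qquad(1\le k\le n).$$
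Put $x^+=y_{n+1}$. Summation gives
$$(A+a)x^+=Ax+a_1z_1+\frac\gamma2\sum_{k=2}^n(z_{k-1}+z_k),$$
which defines $\nu$.

Fix $w\in C$. Convexity, (2.1) and $A_{k-1}/(2L)\ge\gamma^2/4$ give
$$A_kf(y_k)-A_{k-1}f(y_{k-1})-a_kf(w)\le a_k\langle g_k,z_{k-1}-w\rangle-\tfrac{\gamma^2}2\langle g_k,G_{k-1}\rangle-\tfrac{\gamma^2}4\|g_k-g_{k-1}\|^2,$$
where we drop the last term for $k=1$. Put $G_{n+1}=0$ and $\chi_k=\langle g_k,G_k\rangle-\frac12\|G_k\|^2$. For $k\le n$, the vector $G_k-g_k$ is normal to $C$ at $z_k$, so
$$a_k\langle g_k,z_{k-1}-w\rangle\le\tfrac12\|z_{k-1}-w\|^2-\tfrac12\|z_k-w\|^2+a_k^2\chi_k .$$
Apart from the squared distances, step $k=1$ thus contributes at most $\gamma^2\chi_1/2$. Each step $2\le k\le n+1$ contributes at most $\gamma^2$ times
$$\begin{aligned}&\chi_k-\tfrac12\langle g_k,G_{k-1}\rangle-\tfrac14\|g_k-g_{k-1}\|^2\\&\quad=\tfrac12(\chi_k-\chi_{k-1})-\tfrac14\|g_k-g_{k-1}-G_k+G_{k-1}\|^2-\tfrac12\langle G_{k-1}-g_{k-1},G_k\rangle .\end{aligned}$$
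The last inner product is nonnegative: use normality at $z_{k-1}$ if $k\le n$, and $G_{n+1}=0$ otherwise. Since $\chi_{n+1}=0$, the contributions have a nonpositive sum. Hence
$$\ell(w):=\frac1a\Big((A+a)f(x^+)-Af(x)+\tfrac12\|z_n-w\|^2-\tfrac12\|z-w\|^2\Big)\le f(w).$$
This formula defines an affine function on $H$ with $\nabla\ell=(z-z_n)/a$. Evaluating it at $z$ gives (3.1). □

The next lemma is the main step of the upper bound. The method does not know $f^*$ or the unseen distance $r$, so it must make progress for all their possible values at once. Concavity forces the hardest possibilities to need nearly the same parameters in Lemma 3.1. We combine this fact with projections onto level sets of a cutting-plane model, as in [14], and with exponential weights, as in [10].

**Lemma 3.2.** *Let $m_0\ge0$, $\Gamma>0$ and $\varepsilon\in(0,1)$, and put*
$$V_0=\max\{V(e,r):e,r\ge0,\ e+(1+m_0)r\le\Gamma\}.$$
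*Assume (1.2) with $\alpha=1+\varepsilon$. Let $x\in C$ satisfy $f(x)-f^*+m_0\le\Gamma$. If $m_0>0$, assume also that $\operatorname{dist}(x_0,S)\le1$. Then a deterministic method finds $\hat x\in C$ with $f(\hat x)-f^*\le\varepsilon$ in at most*
$$\frac{V_0+\varepsilon}{1-\varepsilon}\sqrt L+k_0$$
*iterations, where $k_0$ depends only on $m_0,\Gamma,\varepsilon$.*

*Proof.* **Step 1: the state.** The method maintains three objects:

- a finite family $\mathcal L$ of affine minorants of $f$ on $C$, initially empty;
- a finitely supported probability measure $\lambda'$ on $C$, whose barycenter is denoted by $x$, initially the unit mass at the given point;
- a number $m\in[0,m_0]$, initially $m_0$.

Let $\lambda$ be $\lambda'$ plus a mass $m$ at $x_0$, and put $E=f(x)+m$. The number $E$ will never exceed its initial value $E_0$. The interval $\mathcal I=[E_0-\Gamma,E_0]$ contains $f^*$. For a level $\varphi\in\mathcal I$ and $r\ge0$, define
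$$K(\varphi)=\{w\in H:\ell(w)\le\varphi\ \text{for all }\ell\in\mathcal L\},\qquad d(w;\varphi,r)=\sqrt{\operatorname{dist}(w,K(\varphi))^2+r^2},$$
$$e(\varphi,r)=E-\varphi-\int d(w;\varphi,r)\,d\lambda(w),\qquad U(\varphi)=\sup_{r\ge0}V(e(\varphi,r),r),\qquad\bar U=\sup_{\mathcal I}U .$$
If $K(\varphi)$ is empty, then $e(\varphi,r)=-\infty$. All these quantities are determined by the answers already received.

The graph of $K$ is convex, so $\operatorname{dist}(w,K(\varphi))$ is convex in $\varphi$. Hence $e$ is jointly concave, and $U$ is concave on the interval where it is positive. Since $\lambda$ has mass at least one,
$$e(\varphi,r)+r\le E-\varphi\le\Gamma. \tag{3.2}$$
In particular, $\bar U\le V_1:=V(\Gamma,\Gamma)$.

**Step 2: parameters and stopping rule.** Put $\sigma=\varepsilon^2/(2(3+m_0))$ and $\tau=V(\sigma,\sigma)$. We choose the remaining parameters in the following order:

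- a small $\eta>0$ with $\eta<\min\{\varepsilon,\tau/8,V_1\}$;
- a finite uniform grid $\Phi\subset\mathcal I$ meeting every closed subinterval of length $\sigma\eta/(2V_1)$;
- a number $\beta>0$ with $|\Phi|\exp(-\beta\eta)\le\eta$;
- a small $h>0$.

Constants in $O(\cdot)$ depend only on $m_0,\Gamma,\varepsilon$. Those in $O_\eta(\cdot)$ may also depend on $\eta$, and hence on $|\Phi|$ and $\beta$. Within this proof, $o(1)$ denotes a quantity that becomes arbitrarily small when first $\eta$ and then $h$ are small. All these estimates are uniform in $L$, in the problem and in the state.

The method continues as long as
$$\bar U\ge\tau\qquad\text{and}\qquad\max_\Phi U\ge\bar U-\eta. \tag{3.3}$$
Otherwise it outputs $x$.

To justify this rule, suppose that $f(x)-f^*>\varepsilon$. For $\varphi\in[f^*,f^*+\sigma]\subset\mathcal I$ we have $S\subset K(\varphi)$, so $d(w;\varphi,\sigma)\le\operatorname{dist}(w,S)+\sigma$. By (2.3),
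$$e(\varphi,\sigma)\ge\frac\varepsilon{1+\varepsilon}\big(f(x)-f^*\big)-(2+m_0)\sigma\ge\sigma .$$
Thus $U\ge\tau$ on an interval of length $\sigma$. Contract this interval by the ratio $\eta/(2V_1)$ towards a point where $U\ge\bar U-\eta/2$. By concavity, $U\ge\bar U-\eta$ on the contracted interval, which meets $\Phi$. So (3.3) holds, and the method can stop only at a point with the required accuracy.

**Step 3: one round.** Assume (3.3). The set
$$\Omega=\{(e,r):V(e,r)\ge\tau/4,\ e+r\le\Gamma\}$$
is a compact convex subset of $(0,\infty)^2$. Call $(\varphi,r)$ *active* if $V(e(\varphi,r),r)\ge\bar U-3\eta$. The point $(e(\varphi,r),r)$ then lies in $\Omega$.

If $X_1,X_2\in\Omega$ come from two active pairs, the concavity of $e$ and the monotonicity of $V$ give
$$V\Big(\frac{X_1+X_2}2\Big)\le\bar U\le\frac{V(X_1)+V(X_2)}2+3\eta .$$
Since $V$ is strictly concave and $\Omega$ is compact,
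$$\|X_1-X_2\|=o(1). \tag{3.4}$$

Let $J=\{\varphi\in\Phi:U(\varphi)\ge\bar U-2\eta\}$, which is nonempty. For $\varphi\in J$, the supremum defining $U(\varphi)$ is attained at some $r_\varphi>0$. Put $e_\varphi=e(\varphi,r_\varphi)$ and $s_\varphi=e_\varphi+r_\varphi$. Stationarity in $r$ and (2.5) give
$$B_\varphi:=\int\frac{d\lambda(w)}{d(w;\varphi,r_\varphi)}=\frac{V_r(e_\varphi,r_\varphi)}{r_\varphi V_e(e_\varphi,r_\varphi)}=\frac1{2s_\varphi^2V_e(e_\varphi,r_\varphi)^2}.$$
Define
$$z_\varphi=\frac1{B_\varphi}\int\frac{P_{K(\varphi)}w}{d(w;\varphi,r_\varphi)}\,d\lambda(w),\qquad\pi_\varphi=\frac{\exp(\beta U(\varphi))}{\sum_{\psi\in J}\exp(\beta U(\psi))}.$$
Let $z$, $\bar\varphi$ and $\bar s$ be the $\pi$-averages of $z_\varphi$, $\varphi$ and $s_\varphi$. Fix any $\varphi_0\in J$ and set
$$\mu=V_e(e_{\varphi_0},r_{\varphi_0}),\qquad A=1/B_{\varphi_0},\qquad a=h\sqrt{2A},\qquad\theta=\frac a{A+a}=\frac h{\mu s_{\varphi_0}+h}.$$
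The numbers $\mu$, $A$, $r_\varphi$ and $\bar s$ are bounded above and away from zero, and $\theta=O(h)$. By (3.4), for $\varphi\in J$,
$$AB_\varphi=1+o(1),\qquad\mu\theta\bar s=(1+o(1))h. \tag{3.5}$$

Apply Lemma 3.1 to $x,z,A,a$. This takes at most $h\sqrt L+3$ iterations. Add the resulting $\ell$ to $\mathcal L$, and put
$$b=\|\nabla\ell\|,\qquad R=\theta\Big(\bar\varphi+\bar s-\ell(z)+\frac{ab^2}2\Big).$$
If $R\ge0$, set $t=1$, replace $\lambda'$ by $(1-\theta)\lambda'+\theta\nu$, and replace $m$ by $(1-\theta)m$. If $R<0$, set $t=0$ and keep $\lambda'$ and $m$. This completes the round.

We mark the new quantities by a superscript $+$. If $t=1$, then (3.1) gives
$$E^+=(1-\theta)E+\theta(\bar\varphi+\bar s)-R. \tag{3.6}$$
Since $\bar\varphi+\bar s\le E$ by (3.2), we have $E^+\le E$ in both cases.

**Step 4: the change at one level.** Where $e=e(\varphi,r)$ is finite, put $G=\int(d^+-d)\,d\lambda\in[0,\infty]$, using the old measure $\lambda$. From (3.6) and $d^+\ge r$ we obtain, for either value of $t$,
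$$e^+\le e-(1-\theta)G-R_++t\theta(\bar\varphi+\bar s-\varphi-r-e). \tag{3.7}$$
In particular, $e^+\le\max\{e,0\}+\theta\Gamma$. This also holds when $e=-\infty$. Since $V_e$ is bounded on $\Omega$ and (3.2) holds for the new state,
$$V(e^+,r)\le\max\{V(e,r),\tau/4\}+O(h). \tag{3.8}$$

For $\varphi\in J$, put $\xi_\varphi=(\ell(z_\varphi)-\varphi)_+/b$. If $b=0$, this means $0$ when the numerator vanishes and $\infty$ otherwise. We claim that, for $r>0$ and $0\le\zeta\le\min\{\xi_\varphi,r_\varphi\}$,
$$G(\varphi,r)\ge\min\Big\{1,\frac{r_\varphi}r\Big\}\,\frac{B_\varphi\zeta^2}2\Big(1-\frac{\zeta^2}{r_\varphi^2}\Big). \tag{3.9}$$
We may assume that $\zeta>0$ and $K^+(\varphi)\ne\emptyset$. Then $b>0$. Write $\hat w=P_{K(\varphi)}w$ and $\xi(w)=(\ell(\hat w)-\varphi)/b$. Every $w'\in K^+(\varphi)$ satisfies
$$\|w-w'\|^2\ge\|w-\hat w\|^2+\|\hat w-w'\|^2\ge\|w-\hat w\|^2+\xi(w)_+^2 .$$
Hence
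$$d^+-d\ge\sqrt{d^2+\xi_+^2}-d=\frac{\xi_+^2}{\sqrt{d^2+\xi_+^2}+d}.$$
The value of the last expression at $r$ is at least $\min\{1,r_\varphi/r\}$ times its value at $r_\varphi$. At $r_\varphi$, the Cauchy–Schwarz inequality gives
$$\sqrt{d^2+\xi_+^2}-d\ge\sqrt{d^2-\zeta^2}-d+\frac{\zeta\xi}d\ge\frac1d\Big(\zeta\xi-\frac{\zeta^2}2\Big(1+\frac{\zeta^2}{r_\varphi^2}\Big)\Big).$$
Since $\ell$ is affine, $\int(\xi/d)\,d\lambda=B_\varphi\xi_\varphi\ge B_\varphi\zeta$. Integration proves (3.9).

**Step 5: the average change.** For $\varphi\in J$, define
$$M_\varphi=\min\Big\{\frac{\xi_\varphi^2}{2A}+R_+,\ \frac{\theta\bar s}{\pi_\varphi}\Big\}\ge0.$$
Then
$$\sum_{\varphi\in J}\pi_\varphi M_\varphi\ge\theta\bar s. \tag{3.10}$$
This is immediate if some minimum equals its second entry. Otherwise all $\xi_\varphi$ are finite, and
$$\ell(z)-\bar\varphi\le\sum\pi_\varphi b\,\xi_\varphi\le\frac{ab^2}2+\frac1{2a}\sum\pi_\varphi\xi_\varphi^2 .$$
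As $\theta/a\le1/A$, this gives $R\ge\theta\bar s-\sum\pi_\varphi\xi_\varphi^2/(2A)$, and (3.10) follows again.

Since $\pi_\varphi\ge\exp(-2\beta\eta)/|\Phi|$, we have $M_\varphi=O_\eta(h)$. For small $h$ we may therefore apply (3.9) with $\zeta^2=\min\{\xi_\varphi^2,2AM_\varphi\}$. This choice satisfies $\zeta^2/(2A)+R_+\ge M_\varphi$. For an active pair $(\varphi,r)$ with $\varphi\in J$, relations (3.4), (3.5) and (3.7) now yield
$$e^+\le e-(1-o(1))M_\varphi+t\theta(\bar\varphi-\varphi)+o(1)h .$$
The right side is positive for small $h$. We apply the tangent inequality for the concave function $V(\cdot,r)$, whose slope at $e$ is $\mu+o(1)$. There is a single positive number $\omega=o(1)$ such that
$$V(e^+,r)\le U(\varphi)+\Lambda_\varphi,\qquad\Lambda_\varphi:=-(1-\omega)\mu M_\varphi+t\mu\theta(\bar\varphi-\varphi)+\omega h. \tag{3.11}$$

Note that $\Lambda_\varphi=O_\eta(h)$. If $\varphi\in J$ but $(\varphi,r)$ is not active, then (3.8) gives $V(e^+,r)\le\bar U-3\eta+O(h)$. So (3.11) holds for these $r$ too when $h$ is small. The middle terms of $\Lambda_\varphi$ have $\pi$-average zero. By (3.5) and (3.10), we conclude that
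$$U^+(\varphi)\le U(\varphi)+\Lambda_\varphi\quad(\varphi\in J),\qquad\sum_{\varphi\in J}\pi_\varphi\Lambda_\varphi\le-(1-o(1))h. \tag{3.12}$$

**Step 6: the number of rounds.** Let
$$Z=\sum_{\varphi\in\Phi}\exp\big(\beta\max\{U(\varphi),\tau/4\}\big).$$
By (3.3) and the choice of $\beta$, the levels outside $J$ contribute at most $\eta Z$. We use (3.8) for these levels. For $\varphi\in J$ we use (3.12), noting that $U(\varphi)+\Lambda_\varphi\ge\tau/4$ for small $h$. Expanding the exponentials gives
$$\frac{Z^+}Z\le1-\beta h\big((1-\eta)(1-o(1))-O(\eta)\big)+O_\eta(h^2).$$
We now fix $\eta$, and then $h$, so small that $Z^+\le Z\exp(-\beta(1-\varepsilon)h)$. These choices depend only on $m_0,\Gamma,\varepsilon$.

Initially $K(\varphi)=H$, so $e(\varphi,r)\le\Gamma-(1+m_0)r$ and $\bar U\le V_0$. If any round is performed, then $\tau\le V_0$, and the initial value of $Z$ is at most $\exp(\beta(V_0+\eta))$. Since always $Z\ge1$, there are at most $(V_0+\varepsilon)/((1-\varepsilon)h)$ rounds. Each uses at most $h\sqrt L+3$ iterations, and one more evaluation gives the initial value $f(x)$. □

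We turn to the lower bound. The objective below reveals one direction per evaluation, following the resisting-oracle idea of [19] and the smoothed maxima used in [6, 8]. The feasible set is designed to make the solution set weakly sharp while projections reveal no new direction.

**Lemma 3.3.** *Let $H$ be infinite-dimensional. Let $e_0,r_0>0$, $0<T<V(e_0,r_0)$ and $\varepsilon\in(0,1)$. For all sufficiently large $L$, the following holds. For every randomized method making at most $T\sqrt L$ evaluations, there is a problem (1.1), with $C$ polyhedral and $x_0=0\in C$, such that (1.2) holds with $\alpha=1-\varepsilon$,*
$$\operatorname{dist}(0,S)=r_0,\qquad f(0)-f^*\le e_0+r_0+\varepsilon,$$
*and the output belongs to $S$ with probability at most $\varepsilon$.*

*Proof.* **Step 1: the coefficients.** Fix $T'$ with $T<T'<V(e_0,r_0)$. Starting from $(e_0,r_0)$, solve
$$\dot e=-\frac1{2V_e},\qquad\dot r=-\frac1{2V_r}.$$
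Both coordinates decrease, and $V$ decreases at unit rate. So the solution exists on $[0,T']$ and stays in a compact subset of $(0,\infty)^2$. By (2.5),
$$\dot e\cdot\frac{d}{dt}(r^2)=(e+r)^2. \tag{3.13}$$

Put $n=\lfloor T\sqrt L\rfloor+1$. For $0\le k<n$, let $(e_k,r_k)$ be the solution at time $kT'/n$, and set $e_n=r_n=0$. For $1\le k\le n$, define
$$\xi_k=\sqrt{r_{k-1}^2-r_k^2},\qquad c_k=\frac{r_{k-1}-r_k}{\xi_k}\in(0,1],\qquad b_k=\frac{e_{k-1}+r_{k-1}+n/L}{\xi_k}.$$
By (3.13), uniformly for $k<n$ as $L\to\infty$,
$$L(e_{k-1}-e_k)\xi_k^2=(T'/T)^2(e_{k-1}+r_{k-1})^2+o(1).$$
For $k=n$ the left side tends to infinity. Since $n/L\to0$, for large $L$ we have $n/L\le\varepsilon$ and
$$b_k^2/L<e_{k-1}-e_k\qquad(1\le k\le n). \tag{3.14}$$

Fix such an $L$. Let $u_1,\dots,u_n$ be orthonormal vectors, to be chosen in Step 4, and write $y_j=\langle y,u_j\rangle$. Let $\delta\in(0,\min_k\xi_k)$ be small. Its size will depend only on $\varepsilon$, $L$ and the coefficients.

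**Step 2: the objective.** Define
$$\psi_k(y)=e_{k-1}-\sum_{j<k}c_jy_j-b_ky_k\quad(1\le k\le n),\qquad\psi_{n+1}(y)=-\sum_{j\le n}c_jy_j,$$
$$f_k(y)=\min_{w\in H}\Big\{\max_{j\le k}\psi_j(w)+\frac L2\|w-y\|^2\Big\},\qquad f=f_{n+1}.$$
These Moreau envelopes are convex with $L$-Lipschitz gradients. The gradient at $y$ is $L(y-w)$, where $w$ is the minimizer [3, Chapter 12]. For $1\le k\le n$, the function $f_k$ involves only $u_1,\dots,u_k$, and we claim that
$$|y_j|\le\delta\ \text{ for all }j\ge k\quad\Longrightarrow\quad f(y)=f_k(y),\ \ \nabla f(y)=\nabla f_k(y). \tag{3.15}$$
Indeed, let $w$ be the minimizer for $f_k(y)$. Then $L(y-w)$ is a convex combination of $\nabla\psi_1,\dots,\nabla\psi_k$. So $w_j=y_j$ for $j>k$, and $-\delta\le w_k\le\delta+b_k/L$. For $j>k$ it follows that
$$\psi_j(w)-\psi_k(w)\le e_k-e_{k-1}+b_k^2/L+O(\delta),$$
which is negative for small $\delta$ by (3.14). Thus $w$ is also the minimizer for $f(y)$, with the same value. This proves (3.15).

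Put $x^*=\sum\xi_ku_k$, $g^*=-\sum c_ku_k$ and $w^*=x^*-g^*/L$. Since $\sum_{j\ge k}c_j\xi_j=r_{k-1}$, we have
$$\psi_k(w^*)-\psi_{n+1}(w^*)\le e_{k-1}-b_k\xi_k+r_{k-1}+n/L=0\qquad(k\le n).$$
So $g^*$ is a subgradient of $\max_j\psi_j$ at $w^*$, and $w^*$ is the minimizer for $f(x^*)$. Therefore
$$\nabla f(x^*)=g^*,\qquad f(x^*)=-r_0-\frac{\|g^*\|^2}{2L}\ge-r_0-\varepsilon. \tag{3.16}$$
Also $f(0)\le\max_j\psi_j(0)=e_0$.

**Step 3: the feasible set.** Let $C_k$ consist of all $y\in H$ with
$$-\delta\le y_j\le\xi_j\quad(j\le k),\qquad\frac{y_j-\delta}{\xi_j-\delta}\le\frac{y_i+\delta}{\xi_i+\delta}\quad(i<j\le k).$$
Thus $C_0=H$. Put $C=C_n$, which contains $0$ and $x^*$.

Projection onto $C_k$ changes only the coordinates $y_1,\dots,y_k$. If $|y_j|\le\delta$ for all $j>k$, the projected point satisfies all the remaining constraints of $C$. Hence
$$|y_j|\le\delta\ \text{ for all }j>k\quad\Longrightarrow\quad P_Cy=P_{C_k}y. \tag{3.17}$$

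For $y\in C$, the vector $t=(\xi_j-y_j)_{j\le n}$ belongs to the cone in $\mathbb R^n$ given by
$$t\ge0,\qquad \frac{t_i}{\xi_i+\delta}\le\frac{t_j}{\xi_j-\delta}\quad(i<j).$$
For $\delta=0$, this cone is generated by the vectors $(0,\dots,0,\xi_k,\dots,\xi_n)$. Each generator satisfies $\sum c_jt_j=r_{k-1}=\|t\|$, so $\sum c_jt_j\ge\|t\|$ on the whole cone. By compactness of the unit sphere of $\mathbb R^n$, for small $\delta$ we have $\sum c_jt_j\ge(1-\varepsilon)\|t\|$ on the corresponding cone. Convexity and (3.16) now give
$$f(y)\ge f(x^*)+(1-\varepsilon)\|t\|\qquad(y\in C).$$
Since $f$ depends only on $y_1,\dots,y_n$, we have $S=\{y:y_j=\xi_j\text{ for all }j\}$ and $\operatorname{dist}(y,S)=\|t\|$. The stated modulus and both initial bounds follow.

**Step 4: the directions.** Simulate the method as follows. Answer its $k$th evaluation using $f_k$. Answer a projection requested after exactly $k$ evaluations using $C_k$.

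Let $\mathcal Y_k$ be the set of points that the method queries or outputs before receiving the answer to a $k$th evaluation. This set is finite and depends only on the seed and on $u_1,\dots,u_{k-1}$. Along a fixed infinite orthonormal sequence of vectors $u$, the random variables $\max_{y\in\mathcal Y_k}|\langle y,u\rangle|$ tend to zero pointwise, and hence in probability. We can therefore choose distinct $u_1,\dots,u_n$ successively from this sequence so that
$$\Pr\Big(\max_{y\in\mathcal Y_k}|\langle y,u_k\rangle|>\delta\Big)\le\varepsilon/n\qquad(1\le k\le n).$$

With probability at least $1-\varepsilon$, none of these events occurs. In that case (3.15) and (3.17) show that the simulation is the true run on $(f,C)$. There are at most $n-1$ evaluations, so the output $y$ belongs to $\mathcal Y_n$. Then $y_n\le\delta<\xi_n$, and $y\notin S$. □

We can now prove the main result.

**Theorem 3.1.** *Consider problems (1.1) in which $f$ is convex with $L$-Lipschitz gradient and $S$ is weakly sharp with modulus $\alpha$. Fix one of the following two classes, with the indicated values of $\kappa$ and $c$:*

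(a) *$x_0\in C$ and $f(x_0)-f^*\le\Delta$, with $\kappa=L\Delta/\alpha^2$ and $c=c_\Delta$;*

(b) *$\operatorname{dist}(x_0,S)\le D$, with $\kappa=LD/\alpha$ and $c=c_D$.*

*For every $\varepsilon_0\in(0,1)$ there is $\kappa_0$, depending only on $\varepsilon_0$, such that the following hold whenever $\kappa\ge\kappa_0$.*

(1) *In every Hilbert space, a deterministic method finds a point of $S$, for every problem of the class, in at most $(c+\varepsilon_0)\sqrt\kappa$ iterations.*

(2) *Let $H$ be infinite-dimensional. For every randomized method making at most $(c-\varepsilon_0)\sqrt\kappa$ evaluations and any finite number of projections, there is a problem of the class, with $C$ polyhedral, on which the output belongs to $S$ with probability at most $\varepsilon_0$.*

*Proof.* Translating and rescaling the variable, and rescaling the objective, preserve $\kappa$ and the number of oracle calls. These operations transform any two parameter choices with the same $\kappa$ into each other. Let $\varepsilon>0$ be small.

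(1) In case (a), normalize so that $\alpha=1+\varepsilon$ and $\Delta=1$. Then $L=(1+\varepsilon)^2\kappa$. Apply Lemma 3.2 with $x=x_0$, $m_0=0$ and $\Gamma=1$. By Lemma 2.4(iii), $V_0=c_\Delta$.

In case (b), normalize so that $\alpha=1+\varepsilon$ and $D=1$. Then $L=(1+\varepsilon)\kappa$. By (2.4), $\lceil\varepsilon\sqrt L\rceil$ iterations give $x\in C$ with $f(x)-f^*\le2/\varepsilon^2$. Apply Lemma 3.2 with $m_0=2/\varepsilon^3$ and $\Gamma=(1+\varepsilon)m_0$. The constraint defining $V_0$ forces $r\le1+\varepsilon$, so $V_0\le c_D\sqrt{1+\varepsilon}$ by Lemma 2.4(ii).

In both cases we obtain a point within $\varepsilon$ of $S$. Lemma 2.3 then reaches $S$ in at most $1+7\sqrt{\varepsilon L}$ further iterations. The total is at most
$$\Big(\frac{c\sqrt{1+\varepsilon}+\varepsilon}{1-\varepsilon}+\varepsilon+7\sqrt\varepsilon\Big)(1+\varepsilon)\sqrt\kappa+k_0+2,$$
where $k_0$ depends only on $\varepsilon$. Choose $\varepsilon$ small and then $\kappa_0$ large.

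(2) In case (a), take $(e_0,r_0)$ with $e_0+r_0=1$ and $V(e_0,r_0)=c_\Delta$. Lemma 3.3 gives problems with $\Delta=1+\varepsilon$ and $\alpha=1-\varepsilon$, so that $L=(1-\varepsilon)^2\kappa/(1+\varepsilon)$.

In case (b), take $r_0=1$ and $e_0$ so large that $V(e_0,1)>c_D-\varepsilon$. Lemma 3.3 gives problems with $D=1$ and $\alpha=1-\varepsilon$, so that $L=(1-\varepsilon)\kappa$.

In both cases take $T=c-\varepsilon$. For small $\varepsilon\le\varepsilon_0$ we have $T\sqrt L\ge(c-\varepsilon_0)\sqrt\kappa$, and the assertion follows. □

**Remark 3.1.** By Lemma 2.2, the method (1.3) with $\gamma_k\in(0,2/L]$ reaches $S$ once $\alpha\sum_k\gamma_k\ge\operatorname{dist}(x_0,S)$. For $f(x)=\alpha x$ on $C=[0,\infty)$ and $x_0>0$, it does not reach $S$ earlier. In either class, the best worst-case count for such step sizes is therefore $\lceil\kappa/2\rceil$. The estimates in [16] have order $\kappa$ in case (a) and $\kappa^2$ in case (b). Theorem 3.1 shows that the count over all methods is asymptotic to $c\sqrt\kappa$.

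**Remark 3.2.** Theorem 3.1 is a statement about oracle calls. The method in Lemma 3.2 uses function values and solves auxiliary finite-dimensional convex problems, whose arithmetic cost we have not estimated. The threshold $\kappa_0$ is not explicit.

## 4. INVERSE STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Let $F:H\to H$ be inverse strongly monotone with constant $1/L$. In this section, $S$ is the set of $x^*\in C$ satisfying
$$\langle F(x^*),y-x^*\rangle\ge0\qquad(y\in C), \tag{4.1}$$
and is again assumed nonempty. It is closed and convex. Adding (4.1) for two solutions shows that $F$ has a constant value $g^*$ on $S$. Weak sharpness with modulus $\alpha$ now means (2.2), and an evaluation returns $F(y)$.

**Theorem 4.1.** *Consider the above problems with $S$ weakly sharp with modulus $\alpha$ and $\operatorname{dist}(x_0,S)\le D$. Put $\kappa=LD/\alpha$.*

(1) *The iteration $x_k=P_C\big(x_{k-1}-\frac2LF(x_{k-1})\big)$ reaches $S$ in at most $\lceil\kappa/2\rceil$ steps.*

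(2) *Let $H$ be infinite-dimensional. A deterministic method that solves all these problems exactly needs at least $\kappa/2-O(\log^2\kappa)$ evaluations in the worst case as $\kappa\to\infty$, even with any finite number of projections.*

*Proof.* Part (1) follows from Lemma 2.2.

For (2), normalize so that $L=2$, $\alpha=1$ and $x_0=0$. Then $D=\kappa/2$. Define $\rho_0=0$, $\eta_1=1$ and
$$\rho_i=(\eta_1^2+\dots+\eta_i^2)^{1/2},\qquad\eta_{i+1}=\eta_i+\frac{\rho_i-\rho_{i-1}}{\eta_i}.$$
Squaring the second relation and summing gives
$$\rho_{i+1}^2=(\rho_i+1)^2+\sum_{j=1}^i\frac{\rho_j-\rho_{j-1}}{\rho_j+\rho_{j-1}}.$$
Since $(t-1)/(t+1)\le\frac12\log t$ for $t\ge1$, the sum lies between $0$ and $1+\frac12\log\rho_i$. Thus $\rho_i\ge i$ and
$$\rho_{i+1}-\rho_i-1\le\frac{1+\frac12\log\rho_i}{2\rho_i}\le\frac{1+\frac12\log i}{2i}.$$
So $\rho_i=i+O(\log^2i)$. The largest $n$ with $\rho_n\le D$ therefore satisfies $n\ge\kappa/2-O(\log^2\kappa)$.

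For $0\le k\le n$, put $\xi_k=\eta_{n+1-k}$ and $r_k=\rho_{n-k}$. Then $(\xi_{k-1}-\xi_k)\xi_k=r_{k-1}-r_k$ for $k\ge1$. For orthonormal $u_1,\dots,u_n$, write $y_j=\langle y,u_j\rangle$ and define
$$v_k=\sum_{j=1}^k\xi_ju_j,\qquad C=\operatorname{conv}\{v_0,\dots,v_n\},\qquad F(y)=y-\xi_0u_1-\sum_{k=2}^ny_{k-1}u_k .$$
The mapping $I-F$ is nonexpansive, so $F$ is inverse strongly monotone with constant $1/2$.

With $x^*=v_n$, we have $\langle F(x^*),v_k-x^*\rangle=r_k=\|v_k-x^*\|$. Hence $\langle F(x^*),y-x^*\rangle\ge\|y-x^*\|$ on $C$. Together with monotonicity, this shows that $S=\{x^*\}$ is weakly sharp with modulus $1$. Moreover, $\|x^*\|=\rho_n\le D$.

If $y_j=0$ for all $j\ge k$, then $F(y)$ is determined by $y$ and $u_1,\dots,u_k$. If $y_j=0$ for all $j>k$, then $P_Cy$ is the projection onto $\operatorname{conv}\{v_0,\dots,v_k\}$. Indeed, deleting the coordinates beyond $k$ maps $C$ into that set and does not increase the distance to $y$.

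Now simulate the method as in Step 4 of Lemma 3.3, choosing the unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the finite set $\mathcal Y_k$. The simulation is the true run. If there are fewer than $n$ evaluations, the output is orthogonal to $u_n$ and so differs from $x^*$. □

## 5. CONCLUSIONS

For smooth convex problems with weakly sharp solution sets, we determined the dimension-free oracle complexity of exact termination up to a factor $1+o(1)$, under each of the two initial conditions used in [16]. The same solution of (2.5) produces both the method and the hard problems. For inverse strongly monotone variational inequalities in infinite dimension, no deterministic method improves on the leading term of the gradient projection method with step size $2/L$. We do not know whether $c_\Delta$ and $c_D$ can be attained by a method with coefficients fixed in advance, or by one that does not know $\alpha$.
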